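# Feature Multi-Selection for Arbitrary Labels: Degree √B Suffices for Subjective Log-Concave Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature multi-selection, a predictor may buy $B$ crowd judgments per object and must divide them in advance among $d$ attributes. We study binary judgments and arbitrary bounded labels, and we compete with every allocation and every function of the judgments. We assume that each judgment has variance at least $\gamma$ given the object, and that the vector of mean judgments is log-concave, with arbitrary correlations. We prove that a polynomial of degree $q\le B$ then comes within $100B/(\gamma q^2)$ of the Bayes-optimal squared loss. For fixed $\gamma$ and fixed accuracy, $e^{O(\sqrt B)}\ln d$ labeled objects suffice for both regression and classification. We show that $e^{\Omega(\sqrt B)}$ objects are necessary, and that $e^{\Omega(B)}$ are necessary without log-concavity. The general algorithm enumerates allocations. For independent attributes, a variant runs in time $d^{O(\sqrt B)}$ plus a term that does not depend on $d$. The main tool is a log-convexity theorem for explained variance under bit-flip noise.

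## 1. Introduction

This paper asks how much data is needed to make the best possible use of a budget of subjective judgments. Sabato and Kalai (2013) introduced *feature multi-selection*, the problem of deciding how many crowd workers to ask about each attribute of an object. They treated linear regression on averaged judgments, and left classification and other aggregation rules open. We treat both, by taking as our benchmark the best function of the judgments.

As a toy example, suppose we wish to predict from a photograph whether a second-hand chair will sell. Workers say whether it looks *old*, *expensive* or *comfortable*. Looking old may help a chair that looks expensive and hurt one that does not. A chair that splits the crowd may also behave differently from one on which the crowd agrees, in either direction. A linear rule captures neither effect, so it may also spend its budget on the wrong attributes.

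The obvious remedy is to learn a table with an entry for each of the $2^B$ possible answer patterns. With objective attributes and an unrestricted label, this takes exponentially many examples in $B$. Disagreement among workers does not by itself remove that cost, because the attributes could form an error-correcting code.

We show that the exponent drops from $B$ to $\sqrt B$ when the judgments are binary and two conditions hold:

- The attributes are **subjective**: on every object, every judgment has variance at least $\gamma$.
- The vector of mean judgments of a random object is **log-concave**. Its distribution is unknown, and its covariance may be singular.

The label can be any bounded random variable. Our approach has three steps:

1. Choose a degree $q$ of order $\sqrt B$, and collect $2q$ judgments of each attribute on each training object.
2. For each allocation of the budget, project the loss of a suitably penalized polynomial of degree $q$.
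3. Return the best allocation together with its polynomial.

The main contributions, under these conditions, are: (a) a proof that degree $O(\sqrt{B/(\gamma\epsilon)})$ comes within $\epsilon$ of the Bayes loss; (b) algorithms that use $e^{O(\sqrt B)}\ln d$ labeled objects for fixed $\gamma$ and $\epsilon$; and (c) lower bounds showing that $\sqrt B$ is the right order, both for the degree and for the exponent. The result for correlated attributes is statistical, since that algorithm examines all allocations. We do not claim an optimal dependence on $\gamma$ or $\epsilon$.

## Related Work

Sabato and Kalai (2013) project the loss of a linear regressor from two judgments per attribute. Our projection extends theirs to higher degrees. It estimates monomials by products of independent judgments, a device also used by Cesa-Bianchi et al. (2011). Nushi et al. (2016) study budgeted classification with crowdsourced features, and Richman and Mannor (2016) study the allocation of measurement resources among features. We know of no earlier bound that is subexponential in $B$ against unrestricted predictors in our setting.

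Learning through low-degree approximation goes back to Linial et al. (1993); see also Kalai et al. (2008). A square root in the exponent is known for monotone functions (Bshouty and Tamon, 1996) and for convex sets (Klivans et al., 2008), where it comes from a restriction on the target. Chandrasekaran et al. (2026) obtain low-degree approximations of structured classes under correlated distributions such as high-temperature Ising models. Bizeul and Klartag (2025) study regression of Lipschitz functions under log-concave measures, in terms of a given rate of polynomial approximation. We assume neither a regular target nor weak dependence.

The closest mathematical precedent is due to Klartag and Putterman (2021, Theorem 2.4). For log-concave $Z$ and an independent standard Gaussian $G$, they prove that the $L^2$ norm of $\mathbb E[\varphi(Z)\mid Z+\sqrt s\,G]$ is log-convex in $s$. Our Theorem 3.3 is a counterpart on the Boolean cube, and it follows their plan of combining a Bochner-type identity with the Cauchy–Schwarz inequality. In their setting the noisy observation is itself log-concave. Binary judgments have no such property, so we need a different identity and a different curvature bound. We also use the inequality of Brascamp and Lieb (1976), and a known comparison between noise and erasures (see Polyanskiy and Wu, 2017).

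## 2. Preliminary assumptions and definitions

There are $d\ge2$ attributes, with judgments in $\{\pm1\}$. A random object has a label $Y\in[-1,1]$ and a vector of mean judgments $Z\in[-1,1]^d$. Given $(Z,Y)$, all judgments are independent, and a judgment of attribute $a$ has mean $Z[a]$. Our assumptions are:

- **(S) Subjectivity.** For some $\gamma\in(0,1)$, almost surely $1-Z[a]^2\ge\gamma$ for all $a$.
- **(L) Log-concavity.** $Z$ has a log-concave density on some affine subspace of $\mathbb R^d$.

Assumption (S) holds, for example, if a fixed fraction of the crowd answers at random. Assumption (L) covers uniform distributions on convex sets, Gaussians conditioned on a box, and linear factor models with log-concave factors.

Let $R_B=\{\mathbf r\in\mathbb N^d:\sum_a r[a]\le B\}$ be the set of *repeat vectors*. Given $\mathbf r$, we list its $n\le B$ judgments as $X\in\{\pm1\}^n$. The Bayes predictor, its loss, and our benchmark are
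$$f_{\mathbf r}(X)=\mathbb E[Y\mid X],\qquad \ell^*(\mathbf r)=\mathbb E(Y-f_{\mathbf r}(X))^2,\qquad \mathrm{opt}=\min_{\mathbf r\in R_B}\ell^*(\mathbf r).$$
For $Y\in\{\pm1\}$, the Bayes error is $\mathrm{err}^*(\mathbf r)=(1-\mathbb E|f_{\mathbf r}|)/2$, and $\mathrm{opt}_{01}$ is its minimum over $R_B$. These benchmarks cover means, majorities and every other aggregation rule.

For $T\subseteq[n]$, let $x_T=\prod_{i\in T}x_i$. Fix a degree $1\le q\le B$, and write
$$P_{\mathbf w}(x)=\sum_{|T|\le q}w[T]\,x_T,\qquad \ell(\mathbf w,\mathbf r)=\mathbb E(Y-P_{\mathbf w}(X))^2 .$$
Throughout we use
$$\beta=\frac{B}{\gamma q^2},\qquad \tau=\frac{q}{10B},\qquad \lambda=e^{-6q/5},\qquad \mathrm{pen}(\mathbf w)=\lambda\sum_{|T|\le q}\tau^{-|T|}w[T]^2 .$$

For $\alpha\in\mathbb N^d$, let $|\alpha|=\sum_a\alpha[a]$ and $Z^\alpha=\prod_aZ[a]^{\alpha[a]}$. The vector $\alpha|_S$ agrees with $\alpha$ on $S$ and is zero elsewhere. The vector $\alpha(T)$ counts the judgments in $T$ that belong to each attribute.

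## 3. Polynomial Multi-Selection Algorithms

Define the moments $M_\alpha=\mathbb E[Z^\alpha]$ and $b_\alpha=\mathbb E[YZ^\alpha]$. By conditional independence,
$$\ell(\mathbf w,\mathbf r)=\mathbb E[Y^2]-2\mathbf b_{\mathbf r}^\top\mathbf w+\mathbf w^\top\mathbb M_{\mathbf r}\mathbf w,$$
where $b_{\mathbf r}[T]=b_{\alpha(T)}$ and $\mathbb M_{\mathbf r}[T,U]=M_{\alpha(T\triangle U)}$. Only moments with $|\alpha|\le2q$ appear.

### 3.1. The Full Algorithm

Suppose that each training object has $2q$ judgments per attribute. Multiply together the first $\alpha[a]$ judgments of every attribute $a$. This product has conditional mean $Z^\alpha$. Let $\hat M_\alpha$ be its average over the sample, and let $\hat b_\alpha$ be the average of its product with the label. Form $\hat{\mathbb M}_{\mathbf r}$ and $\hat{\mathbf b}_{\mathbf r}$ from these estimates. With $\mathbb D=\mathrm{Diag}(\lambda\tau^{-|T|})$, set
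$$\hat{\mathbf w}_{\mathbf r}=(\hat{\mathbb M}_{\mathbf r}+\mathbb D/2)^{+}\,\hat{\mathbf b}_{\mathbf r},\qquad \widehat{\mathrm{obj}}(\mathbf r)=\hat{\mathbf b}_{\mathbf r}^\top\hat{\mathbf w}_{\mathbf r},\tag{1}$$
where $+$ denotes the pseudo-inverse. The Full algorithm maximizes this objective over $R_B$.

### 3.2. A Screening Algorithm

When the coordinates of $Z$ are independent, most attributes can be discarded before the search. An attribute may matter only in combination with others, so we score interactions:
$$C_\alpha=\mathbb E\Big[Y\prod_{a\in\operatorname{supp}\alpha}\big(Z[a]^{\alpha[a]}-M_{\alpha|_{\{a\}}}\big)\Big]=\sum_{S\subseteq\operatorname{supp}\alpha}b_{\alpha|_S}\prod_{a\in\operatorname{supp}\alpha\setminus S}\big(-M_{\alpha|_{\{a\}}}\big).$$
The estimate $\hat C_\alpha$ substitutes $\hat b$ and $\hat M$ in the last expression.

**Algorithm 1** (Polynomial multi-selection)

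*Input:* $B$, $q$, and $m$ i.i.d. labeled objects with $2q$ judgments per attribute.

1. Compute $\hat M_\alpha$ and $\hat b_\alpha$ for $|\alpha|\le2q$.
2. *Full:* let $J=[d]$. *Screening:* let $J$ be the union of the supports of all $\alpha$ with $|\alpha|\le q$ and $|\hat C_\alpha|\ge2e^{-4q}$.
3. Evaluate Eq. (1) for every $\mathbf r\in R_B$ supported in $J$.
4. Return a maximizer $\hat{\mathbf r}$ of $\widehat{\mathrm{obj}}$ and the polynomial with coefficients $\hat{\mathbf w}_{\hat{\mathbf r}}$.

### 3.3. Guarantees

Our main result is that a low-degree polynomial nearly attains the Bayes loss, even after paying the penalty. All proofs are in Appendix A.

**Theorem 3.1.** *Assume (S) and (L). For every $\mathbf r\in R_B$ and $1\le q\le B$,*
$$\min_{\mathbf w}\big\{\ell(\mathbf w,\mathbf r)+\mathrm{pen}(\mathbf w)\big\}\le\ell^*(\mathbf r)+\frac{100B}{\gamma q^2}.$$

Counting monomials would give a sample size of $B^{O(q)}$. The bound on the penalty reduces this to $e^{O(q)}$.

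**Theorem 3.2.** *Assume (S) and (L), and let $1\le q\le B$ and $\delta\in(0,1)$. There is a universal constant $C$ such that, if $m\ge e^{Cq}\ln(2d/\delta)$, then with probability at least $1-\delta$:*

1. *For all $\mathbf r\in R_B$, $|\widehat{\mathrm{obj}}(\mathbf r)-(\mathbb E[Y^2]-\ell^*(\mathbf r))|\le101\beta$. The Full algorithm has squared loss at most $\mathrm{opt}+101\beta$.*
2. *If the coordinates of $Z$ are independent, then the Screening algorithm has $|J|\le qe^{8q}$ and squared loss at most $\mathrm{opt}+202\beta$.*

*For $Y\in\{\pm1\}$, replace Step 4 by a choice among the classifiers $\operatorname{sign}P_{\hat{\mathbf w}_{\mathbf r}}$. Make this choice by validation on $\lceil CqB\ln(2d/\delta)\rceil$ further objects, with $B$ judgments per attribute. In either case above, the resulting error is at most $\mathrm{opt}_{01}+O(\sqrt\beta)$ with probability at least $1-2\delta$.*

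In particular, when $B\ge101/(\gamma\epsilon)$, excess squared loss $\epsilon$ is achieved with
$$\exp\Big(O\big(\sqrt{B/(\gamma\epsilon)}\big)\Big)\ln(2d/\delta)$$
labeled objects. The returned predictor stays within the budget $B$.

Both theorems rest on a fact about how explained variance decays under noise. For $\xi\ge0$, let $X^\xi$ be obtained from $X$ by flipping each bit independently with probability $(1-t)/2$, where $t=(1+\xi)^{-1/2}$. Then $X_i^\xi/t$ is an unbiased judgment whose conditional variance has grown by exactly $\xi$. For $h:\{\pm1\}^n\to\mathbb R$, define
$$F_h(\xi)=\mathbb E\Big[\mathbb E[h(X)\mid X^\xi]^2\Big].$$

**Theorem 3.3.** *Let $Z$ be log-concave in $[-1,1]^n$. Given $Z$, let $X\in\{\pm1\}^n$ have independent coordinates and mean $Z$. If $h(X)$ is not almost surely zero, then $\ln F_h$ is convex on $[0,\infty)$.*

Informally, a signal that is visible in $B$ judgments can decay at most exponentially in $\xi$. At $\xi\approx\sqrt B$ it still has size $e^{-O(\sqrt B)}$. At that noise level the bits are no more informative than a random subset of about $\sqrt B$ of the original judgments. The signal must therefore correlate with a polynomial of about that degree. We apply this reasoning to the residual of the best penalized polynomial.

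Exact log-concavity is not essential. The next statement covers any subpopulation that makes up a fraction $1/K$ of a population satisfying our assumptions.

**Corollary 3.4.** *Suppose that the law of $Z$ has density at most $K$ with respect to a law satisfying (S) and (L). Then Theorem 3.1 and part 1 of Theorem 3.2 hold with error terms $O((K^2\beta)^{1/3})$.*

### 3.4. Implementation

Estimating the moments takes $m\,d^{O(q)}$ arithmetic operations. Step 3 solves at most $(|J|+1)^B$ linear systems, each of dimension at most $(B+1)^q$. The Full algorithm therefore pays a factor $d^{O(B)}$.

On the event of Theorem 3.2, the Screening algorithm uses $m\,d^{O(q)}+e^{O(qB)}$ operations. For independent attributes and fixed $\gamma,\epsilon,\delta$, this is $d^{O(\sqrt B)}+e^{O(B^{3/2})}$. The constants are not optimized, and the bounds are informative only for large budgets.

## 4. Lower Bounds

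The order $\sqrt B$ cannot be improved, even for independent attributes with a known distribution.

**Theorem 4.1.** *Let $B\ge200$ and $N=\lfloor\sqrt B/10\rfloor$. In parts 1 and 2, let $d\ge N$ and let $Z$ be uniform on $[-\frac12,\frac12]^d$, so that (S) and (L) hold with $\gamma=3/4$.*

1. *For every learner that uses $m\le2^{N/2}/20-1$ labeled objects, there is a $\{\pm1\}$-valued label on which its expected excess loss is at least $1/5$.*
2. *There is a label for which every polynomial of degree less than $N$, in any collection of judgments, has squared loss at least $\mathrm{opt}+1/10$.*
3. *For $d=B$, there is a law of $Z$ that satisfies (S) with $\gamma=3/4$, but not (L), for which the conclusion of part 1 holds whenever $m\le e^{B/64}/2$.*

*Parts 1 and 3 hold for the squared loss and for the classification error, even if the learner may collect unlimited judgments.*

## 5. Conclusions

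For subjective binary attributes with log-concave means, the number of labeled objects needed to compete with every predictor that uses a fixed allocation of $B$ judgments is $e^{\Theta(\sqrt B)}$. This holds at any small fixed accuracy and fixed $\gamma\le3/4$, up to a factor of $\ln d$. It remains open to find the best dependence on the accuracy, to speed up the search for correlated attributes, and to compete with predictors that choose each question after seeing the earlier answers.

## A. Analysis

### A.1. Notations

Fix $\mathbf r$, and let $Z_i$ be the conditional mean of the $i$th judgment. The vector $(Z_1,\dots,Z_n)$ is a linear image of $Z$, so it is log-concave under (L). Hence Theorem 3.3 applies to every repeat vector.

For a function $h$ on the cube, $h^i(x)$ is its value after bit $i$ of $x$ is flipped. We write $h^{il}=(h^i)^l$, so that $h^{ii}=h$. Let $\Delta_ih=h^i-h$ and $L=\sum_i\Delta_i$. The operator $L$ is symmetric with respect to counting measure and vanishes on constants.

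For $\xi>0$, the law of $X^\xi$ is
$$p(x)=\mathbb E\prod_i\frac{1+tx_iZ_i}2>0 .$$
Let $c_i=p^i/p$ and $c_{il}=p^{il}/p$. A change of variables gives
$$\mathbb E_p[h^i]=\mathbb E_p[c_ih],\qquad \mathbb E_p[h^{il}]=\mathbb E_p[c_{il}h].\tag{2}$$

We use the Brascamp–Lieb inequality in the following form. Let $\mu$ be log-concave and supported in $[-1,1]^n$. Let $\psi_i$ be smooth, with $\psi_i''>0$, near $[-1,1]$, and let $\nu\propto e^{-\sum_i\psi_i(z_i)}\mu$. Then every smooth $\varphi$ satisfies
$$\operatorname{Var}_\nu\varphi\le\mathbb E_\nu\sum_i\frac{(\partial_i\varphi)^2}{\psi_i''}.\tag{3}$$
The usual statement bounds the variance under a smooth density $e^{-\Psi}$, with $\nabla^2\Psi\succ0$, by $\mathbb E[\nabla\varphi^\top(\nabla^2\Psi)^{-1}\nabla\varphi]$. To deduce Eq. (3), extend each $\psi_i$ to a uniformly convex function on $\mathbb R$ and take $\varphi$ compactly supported. Convolve $\mu$ with a Gaussian, so that $\nabla^2\Psi\succeq\mathrm{Diag}(\psi_i'')$, and let the variance of the Gaussian tend to zero.

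### A.2. Proof of Theorem 3.3

Log-concavity enters only through the following curvature bound.

**Lemma A.1.** *For $0<t<1$, at every point $x$ and for every $v\in\mathbb R^n$,*
$$\sum_{i,l}(c_ic_l-c_{il})v_iv_l\ge-2\sum_i(1+c_i)v_i^2 .$$

*Proof.* Let $\nu$ be the law of $Z$ given $X^\xi=x$. It has the form required by Eq. (3), with $\psi_i(z)=-\ln(1+tx_iz)$. Put
$$W_i=\frac{1-tx_iZ_i}{1+tx_iZ_i}.$$
Then $c_i=\mathbb E_\nu W_i$, and $c_{il}=\mathbb E_\nu[W_iW_l]$ for $i\ne l$, while $c_{ii}=1$. The left-hand side of the lemma therefore equals
$$-\operatorname{Var}_\nu\Big(\sum_iv_iW_i\Big)+\sum_iv_i^2\big(\mathbb E_\nu W_i^2-1\big).$$
We have $\psi_i''=t^2/(1+tx_iz_i)^2$ and $\partial_iW_i=-2tx_i/(1+tx_iz_i)^2$. Thus
$$\frac{(\partial_iW_i)^2}{\psi_i''}=\frac4{(1+tx_iz_i)^2}=(1+W_i)^2 .$$
By Eq. (3), the variance is at most $\sum_iv_i^2\,\mathbb E_\nu(1+W_i)^2$. Substituting this bound proves the lemma. ∎

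*Proof of Theorem 3.3.* Let each bit flip at rate one for time $s$, so that $t=e^{-2s}$ and $1+\xi=e^{4s}$. Dots denote derivatives in $s$, for $s>0$. Let $u(x)=\mathbb E[h(X)\mid X^\xi=x]$ and $g=pu$. Then
$$\dot p=Lp,\qquad\dot g=Lg,\qquad F=F_h=\sum_xg^2/p .$$
Since $e^{sL}$ is invertible, $F>0$. Differentiating gives
$$\dot F=\sum_x(2uLg-u^2Lp),\qquad \ddot F=\sum_x(2uL^2g-u^2L^2p)+2\sum_x\frac{(Lg-uLp)^2}p .$$
Here $Lg-uLp=p\sum_ic_i\Delta_iu$. Let $\phi_x(y)=(u(y)-u(x))^2$. By the symmetry of $L$, for $k=1,2$,
$$\sum_x(2uL^kg-u^2L^kp)=\mathbb E_p\big[2uL^ku-L^k(u^2)\big]=-\sum_xp(x)\,(L^k\phi_x)(x).$$
For $k=1$ this reads
$$\dot F=-\mathbb E_p\sum_i(\Delta_iu)^2.\tag{4}$$

For $k=2$, fix $i$ and $l$, possibly equal. At the point $x$, write $a=u^i-u$, $b=u^l-u$ and $e=u^{il}-u$. The $(i,l)$ term of $(L^2\phi_x)(x)$ is $e^2-a^2-b^2$. The function $Q=\Delta_iu\,\Delta_lu$ satisfies
$$Q=ab,\qquad Q^i=a(a-e),\qquad Q^l=b(b-e),\qquad Q^{il}=(a-e)(b-e).$$
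Hence $e^2-a^2-b^2=Q^{il}-Q^i-Q^l-Q$. Applying Eq. (2), we obtain
$$\begin{aligned}\ddot F&=\mathbb E_p\sum_{i,l}(1+c_i+c_l-c_{il}+2c_ic_l)\,\Delta_iu\,\Delta_lu\\&=\mathbb E_p[A^2]+\mathbb E_p\sum_{i,l}(c_ic_l-c_{il})\,\Delta_iu\,\Delta_lu,\end{aligned}\tag{5}$$
where $A=\sum_i(1+c_i)\Delta_iu$.

We bound the two terms of Eq. (5). Since $(\Delta_iu)^i=-\Delta_iu$, Eqs. (2) and (4) give
$$\mathbb E_p[uA]=\sum_i\mathbb E_p[(u-u^i)\Delta_iu]=\dot F .$$
By Cauchy–Schwarz, the first term is at least $\dot F^2/F$. By Lemma A.1 and Eq. (2), the second term is at least
$$-2\,\mathbb E_p\sum_i(1+c_i)(\Delta_iu)^2=-4\,\mathbb E_p\sum_i(\Delta_iu)^2=4\dot F .$$

Thus $\frac{d^2}{ds^2}\ln F\ge4\frac d{ds}\ln F$. It follows that $\frac d{d\xi}\ln F=\frac14e^{-4s}\frac d{ds}\ln F$ is nondecreasing for $\xi>0$. Finally, $F$ is continuous at $0$, because $p$ and $g$ are continuous and $u$ is bounded. ∎

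### A.3. Proof of Theorem 3.1

We assume (S) and (L) in the four lemmas below. First, subjectivity limits how fast a Bayes predictor deteriorates under further noise.

**Lemma A.2.** *If $h(X)=\mathbb E[g(Z)\mid X]$ for a bounded function $g$, then $-F_h'(0)\le\mathbb E[g^2]/\gamma$.*

*Proof.* Let $\tilde X$ have conditionally independent bits with means $Z_i/\sqrt{1-\gamma}$. These means lie in $[-1,1]$ by (S). We can generate $X^\xi$ from $\tilde X$ by adding noise $\tilde\xi$, where $1+\tilde\xi=(1+\xi)/(1-\gamma)$. This change of variable is affine, and it maps $\xi=-\gamma$ to $\tilde\xi=0$.

Apply Theorem 3.3 to the function $\mathbb E[g(Z)\mid\tilde X]$. It shows that $F_h$ extends to a convex function on $[-\gamma,\infty)$, with values in $[0,\mathbb E g^2]$. Therefore $-F_h'(0)\le(F_h(-\gamma)-F_h(0))/\gamma\le\mathbb E[g^2]/\gamma$. ∎

Next we recall the comparison between noise and erasures, with its short proof.

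**Lemma A.3.** *Let $U$ be square integrable and jointly distributed with $W\in\{\pm1\}^n$. Obtain $W'$ by flipping each bit of $W$ independently with probability $(1-\theta)/2$, where $0<\theta<1$. Let $S$ be an independent random set that contains each index independently with probability $\theta^2$. Then*
$$\mathbb E\big[\mathbb E[U\mid W']^2\big]\le\mathbb E\big[\mathbb E[U\mid S,(W_i)_{i\in S}]^2\big].$$

*Proof.* Replace the noisy bits by erased bits one at a time. When treating bit $i$, condition on the current observations of all the other bits. Under this conditioning, write $\mathbb E[U\mid W_i]=a+bW_i$ and $\mathbb EW_i=z$. Observing $W_i'$ increases the second moment of the conditional expectation by
$$b^2\,\frac{\operatorname{Cov}(W_i,W_i')^2}{\operatorname{Var}W_i'}=b^2\,\frac{\theta^2(1-z^2)^2}{1-\theta^2z^2}\le\theta^2b^2(1-z^2).$$
The right-hand side is the increase from observing $W_i$ with probability $\theta^2$. ∎

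This comparison shows that whatever survives heavy noise is visible to low-degree monomials.

**Lemma A.4.** *Let $\xi_*=20B/q-1$. For every function $R$ on the cube,*
$$F_R(\xi_*)\le e^{q/5}\sum_{|T|\le q}\tau^{|T|}\,\mathbb E[R(X)X_T]^2+e^{-q}\,\mathbb E[R^2].$$

*Proof.* Let $W$ be $X^\xi$ at $\xi=3$, where the flip probability is $1/4$. Every pattern of $(W_i)_{i\in S}$ has probability at least $4^{-|S|}$. Also $\mathbb E[R(X)W_T]=2^{-|T|}\mathbb E[R(X)X_T]$. For a fixed $S$, Parseval's identity gives
$$\mathbb E\big[\mathbb E[R\mid(W_i)_{i\in S}]^2\big]\le4^{|S|}\sum_{y}\mathbb E\big[R\,\mathbb I[(W_i)_{i\in S}=y]\big]^2=2^{|S|}\sum_{T\subseteq S}4^{-|T|}\,\mathbb E[RX_T]^2 .$$

At $\xi_*$ we have $t^2=\tau/2$. So $X^{\xi_*}$ can be generated from $W$ as in Lemma A.3, with $\theta^2=4t^2=2\tau$. For the random set $S$ of that lemma,
$$\mathbb E\big[2^{|S|}\,\mathbb I[T\subseteq S]\big]=(4\tau)^{|T|}(1+2\tau)^{n-|T|}\le(4\tau)^{|T|}e^{q/5}.$$
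Hence $F_R(\xi_*)\le e^{q/5}\sum_T\tau^{|T|}\mathbb E[RX_T]^2$. For the terms with $|T|>q$, use $\mathbb E[RX_T]^2\le\mathbb E[R^2]$ and
$$\sum_{|T|>q}\tau^{|T|}\le\sum_{k>q}\frac{(q/10)^k}{k!}\le10^{-q}e^q .$$
Since $e^{2.2}<10$, we have $e^{q/5}10^{-q}e^q\le e^{-q}$. ∎

We now combine Lemma A.4 with log-convexity.

**Lemma A.5.** *Let $|h|\le1$ and $-F_h'(0)\le H$, where $H\ge1$. Then*
$$V:=\min_{\mathbf w}\big\{\mathbb E(h-P_{\mathbf w})^2+\mathrm{pen}(\mathbf w)\big\}\le100HB/q^2 .$$

*Proof.* Let $\mathbf w$ be the minimizer, and let $R=h-P_{\mathbf w}$. The first-order conditions are $\mathbb E[RX_T]=\lambda\tau^{-|T|}w[T]$ for $|T|\le q$. They imply
$$\mathbb E[Rh]=\mathbb E[R^2]+\mathrm{pen}(\mathbf w)=V,\qquad\sum_{|T|\le q}\tau^{|T|}\,\mathbb E[RX_T]^2=\lambda\,\mathrm{pen}(\mathbf w).$$
Since $e^{q/5}\lambda=e^{-q}$, Lemma A.4 gives $F_R(\xi_*)\le e^{-q}V$. Also $F_R(0)\le V$. By Theorem 3.3,
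$$F_R(\xi)\le Ve^{-\omega\xi}\quad\text{on }[0,\xi_*],\qquad\text{where }\omega=\frac q{\xi_*}\ge\frac{q^2}{20B}.\tag{6}$$

For each $\xi$, the map $R\mapsto F_R(\xi)$ is a positive semidefinite quadratic form. By Eq. (4), so is $R\mapsto-F_R'(\xi)$. Let $G(\xi)$ be the bilinear form associated with $F(\xi)$, evaluated at $(R,h)$. Then $G(0)=V$. Convexity of $F_h$ gives $-F_h'\le H$ on $[0,\infty)$. Cauchy–Schwarz for the two forms therefore yields
$$|G(\xi_*)|\le\sqrt V\,e^{-q/2},\qquad|G'(\xi)|\le\sqrt{-HF_R'(\xi)} .$$

Integrating by parts and using Eq. (6),
$$\int_0^{\xi_*}(-F_R')\,e^{\omega\xi/2}\,d\xi\le F_R(0)+\frac\omega2\int_0^{\xi_*}F_R\,e^{\omega\xi/2}\,d\xi\le2V .$$
Since $\int_0^\infty e^{-\omega\xi/2}d\xi=2/\omega$, Cauchy–Schwarz gives $\int_0^{\xi_*}\sqrt{-F_R'}\,d\xi\le2\sqrt{V/\omega}$. Therefore
$$V=G(\xi_*)-\int_0^{\xi_*}G'\,d\xi\le\sqrt V\Big(e^{-q/2}+\frac{\sqrt{80HB}}q\Big)\le\sqrt V\cdot\frac{10\sqrt{HB}}q .$$
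The last step uses $e^{-q/2}\le1/q$ and $HB\ge1$. ∎

*Proof of Theorem 3.1.* We have $f_{\mathbf r}=\mathbb E[g(Z)\mid X]$ for $g(Z)=\mathbb E[Y\mid Z]$. By Lemma A.2, Lemma A.5 applies to $f_{\mathbf r}$ with $H=1/\gamma$. The theorem follows from $\ell(\mathbf w,\mathbf r)=\ell^*(\mathbf r)+\mathbb E(f_{\mathbf r}-P_{\mathbf w})^2$. ∎

### A.4. Proof of Theorem 3.2

Let $\eta=e^{-6q}$, and note that $2\eta\le1/q\le\beta$. The algorithm estimates at most $2(d+1)^{2q}$ moments, each by an average of i.i.d. variables in $[-1,1]$. By Hoeffding's inequality and a union bound, all the estimates are accurate to within $\eta$ with probability at least $1-\delta$, provided that $C$ is large enough. We work on this event.

*The Full algorithm.* By Cauchy–Schwarz,
$$\|\mathbf w\|_1^2\le(1+\tau)^B\,\mathrm{pen}(\mathbf w)/\lambda\le e^{1.3q}\,\mathrm{pen}(\mathbf w).\tag{7}$$
In particular, $\eta\|\mathbf w\|_1^2\le\mathrm{pen}(\mathbf w)/4$. Since $\mathbb M_{\mathbf r}\succeq0$, the matrix $\hat{\mathbb M}_{\mathbf r}+\mathbb D/2$ is positive definite. So $\hat{\mathbf w}_{\mathbf r}$ minimizes
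$$\Phi_{\mathbf r}(\mathbf w)=\mathbb E[Y^2]-2\hat{\mathbf b}_{\mathbf r}^\top\mathbf w+\mathbf w^\top\hat{\mathbb M}_{\mathbf r}\mathbf w+\mathrm{pen}(\mathbf w)/2,$$
and the minimum is $\mathbb E[Y^2]-\widehat{\mathrm{obj}}(\mathbf r)$. The estimation error in $\Phi_{\mathbf r}(\mathbf w)$ is at most
$$\eta\big(2\|\mathbf w\|_1+\|\mathbf w\|_1^2\big)\le\eta\big(1+2\|\mathbf w\|_1^2\big)\le\eta+\mathrm{pen}(\mathbf w)/2 .$$
Hence $\ell(\mathbf w,\mathbf r)-\eta\le\Phi_{\mathbf r}(\mathbf w)\le\ell(\mathbf w,\mathbf r)+\mathrm{pen}(\mathbf w)+\eta$. By Theorem 3.1, for every $\mathbf r\in R_B$,
$$\ell^*(\mathbf r)\le\ell(\hat{\mathbf w}_{\mathbf r},\mathbf r)\le\mathbb E[Y^2]-\widehat{\mathrm{obj}}(\mathbf r)+\eta\le\ell^*(\mathbf r)+101\beta.\tag{8}$$
This proves the bound on the projection. It also shows that the returned loss is at most $\ell^*(\mathbf r)+101\beta$ for every $\mathbf r$ examined in Step 3. Part 1 follows.

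*The Screening algorithm.* Let $\kappa=e^{-4q}$. For $|\alpha|\le q$, we have $|\hat C_\alpha-C_\alpha|\le2^q(q+1)\eta\le\kappa$. Thus every retained $\alpha$ has $|C_\alpha|\ge\kappa$, and every $\alpha$ whose support is not contained in $J$ has $|C_\alpha|\le3\kappa$.

By independence, the centered products that define the $C_\alpha$ have $L^2$ norm at most one, and products with different supports are orthogonal. Bessel's inequality shows that at most $\kappa^{-2}$ supports are retained. Hence $|J|\le qe^{8q}$.

Fix $\mathbf r\in R_B$. Let $\mathbf r'=\mathbf r|_J$ and $h=f_{\mathbf r}-f_{\mathbf r'}$, so that
$$\ell^*(\mathbf r')-\ell^*(\mathbf r)=\mathbb E[h^2]=\mathbb E[hf_{\mathbf r}].$$
Judgments of attributes in $J$ are independent of the remaining judgments. So for $|T|\le q$ and $\alpha=\alpha(T)$,
$$\mathbb E[hX_T]=b_\alpha-b_{\alpha|_J}M_{\alpha|_{J^c}}=\sum_{\substack{S\subseteq\operatorname{supp}\alpha\\S\not\subseteq J}}C_{\alpha|_S}\prod_{a\in\operatorname{supp}\alpha\setminus S}M_{\alpha|_{\{a\}}} .$$
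The second equality comes from splitting each $Z[a]^{\alpha[a]}$ into its mean and its centered part. Hence $|\mathbb E[hX_T]|\le3\cdot2^q\kappa$.

Let $\mathbf w$ be the minimizer in Theorem 3.1. Comparison with the zero vector gives $\mathrm{pen}(\mathbf w)\le1$, so $\|\mathbf w\|_1\le e^{0.65q}$ by Eq. (7). Then
$$\mathbb E[h^2]=\mathbb E[hP_{\mathbf w}]+\mathbb E[h(f_{\mathbf r}-P_{\mathbf w})]\le3e^{-2.65q}+\tfrac12\mathbb E[h^2]+50\beta .$$
Since $6e^{-2.65q}\le1/q\le\beta$, we get $\mathbb E[h^2]\le101\beta$. Step 3 examines $\mathbf r'$, so Eq. (8) proves part 2.

*Classification.* For any function $P$, the error of $\operatorname{sign}P$ exceeds $\mathrm{err}^*(\mathbf r)$ by
$$\mathbb E\big[|f_{\mathbf r}|\,\mathbb I[\operatorname{sign}P\ne\operatorname{sign}f_{\mathbf r}]\big]\le\mathbb E|P-f_{\mathbf r}| .$$
For $P=P_{\hat{\mathbf w}_{\mathbf r}}$, this is at most $\sqrt{101\beta}$ by Eq. (8). Screening adds at most $\mathrm{err}^*(\mathbf r')-\mathrm{err}^*(\mathbf r)\le\frac12\mathbb E|h|\le\frac12\sqrt{101\beta}$. There are at most $(d+1)^B$ candidates. By Hoeffding's inequality, the validation set estimates all their errors to within $q^{-1/2}\le\sqrt\beta$, with probability at least $1-\delta$. ∎

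### A.5. Proof of Corollary 3.4

Let $\epsilon=(K^2\beta)^{1/3}$. If $\epsilon\ge1$, then $\mathbf w=0$ meets the required bound, so assume $\epsilon<1$. Let $\mu$ be the reference law, let $\zeta\le K$ be the density of the true law, and let $g(Z)=\mathbb E[Y\mid Z]$. Define
$$h_1=\mathbb E_\mu[g\zeta\mid X],\qquad h_2=\mathbb E_\mu[\zeta\mid X],\qquad h=h_1/\max(h_2,\epsilon).$$
Since $|h_1|\le h_2$, we have $|h|\le1$ and $|\Delta_ih|\le(|\Delta_ih_1|+|\Delta_ih_2|)/\epsilon$.

Under $\mu$, Eq. (4) says that $-F_h'(0)=\frac14\mathbb E_\mu\sum_i(\Delta_ih)^2$, and likewise for $h_1$ and $h_2$. Lemma A.2 and $\mathbb E_\mu\zeta^2\le K$ then give $-F_h'(0)\le4K/(\gamma\epsilon^2)$. By Lemma A.5, some $\mathbf w$ satisfies
$$\mathbb E_\mu(h-P_{\mathbf w})^2+\mathrm{pen}(\mathbf w)\le400K\beta/\epsilon^2 .$$

The true law of $X$ has density $h_2\le K$ with respect to its reference law, and $f_{\mathbf r}=h_1/h_2$. The functions $f_{\mathbf r}$ and $h$ differ by at most one. They differ only where $h_2<\epsilon$, an event of true probability at most $\epsilon$. So under the true law,
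$$\mathbb E(f_{\mathbf r}-P_{\mathbf w})^2+\mathrm{pen}(\mathbf w)\le2\epsilon+800K^2\beta/\epsilon^2=802\epsilon .$$
The derivation of Eq. (8) uses (S) and (L) only through Theorem 3.1, so it holds with this bound as well. ∎

### A.6. Proof of Theorem 4.1

For parts 1 and 2, we may restrict attention to labels that depend on the first $N$ attributes, and we write $Z$ for these coordinates. Give each of them $100N$ judgments, which is within the budget. The vector $\bar X$ of averages satisfies $\mathbb E\|\bar X-Z\|^2\le1/100$.

*Part 1.* For $z\in\mathbb R^N$, define the unit vector
$$\varphi(z)=\bigotimes_{a\le N}\big(\cos\pi z[a],\ \sin\pi z[a]\big)\in\mathbb R^{2^N}.$$
Draw a standard Gaussian vector $G$, and let $Y=\operatorname{sign}\langle G,\varphi(Z)\rangle$.

The partial derivatives of $\varphi$ are orthogonal and have norm $\pi$. So the angle between $\varphi(z)$ and $\varphi(z')$ is at most $\pi\|z-z'\|$, and $G$ separates these vectors with probability at most $\|z-z'\|$. The predictor $\operatorname{sign}\langle G,\varphi(\bar X)\rangle$ therefore shows that $\mathbb E_G[\mathrm{opt}_{01}]\le0.1$ and $\mathbb E_G[\mathrm{opt}]\le0.4$.

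Now reveal to the learner the exact mean vectors of the $m$ training objects and of the test object. Judgments then carry no further information. Given these vectors, the $m+1$ values $\langle G,\varphi(Z)\rangle$ are jointly Gaussian, with a covariance matrix $\Gamma$ that has unit diagonal. An off-diagonal entry has the form $\prod_a\cos\pi(Z[a]-Z'[a])$, and its second moment is $2^{-N}$. Thus
$$\mathbb E\|\Gamma-I\|_F\le(m+1)2^{-N/2}\le1/20 .$$

The total variation distance between $\mathcal N(0,\Gamma)$ and $\mathcal N(0,I)$ is at most $2\|\Gamma-I\|_F$. This is trivial if the norm exceeds $1/2$. Otherwise the relative entropy is at most $\frac12\|\Gamma-I\|_F^2$, and Pinsker's inequality applies.

The whole experiment is therefore within total variation $0.1$ of one in which the labels are independent fair signs. So the learner's expected error is at least $0.4$. After its predictions are clipped to $[-1,1]$, which can only help, its expected squared loss is at least $1-4(0.1)=0.6$. For either loss, some value of $G$ gives expected excess at least $1/5$.

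*Part 2.* Let $Y=\cos(2\pi\sum_{a\le N}Z[a])$, so that $\mathbb E[Y^2]=1/2$. A monomial of degree less than $N$ omits one of the first $N$ attributes. Integrating over that attribute shows that the monomial is orthogonal to $Y$. Hence every polynomial of degree less than $N$ has loss at least $1/2$.

Given $Z$, the errors $\bar X[a]-Z[a]$ are independent and centered. So the predictor $\cos(2\pi\sum_a\bar X[a])$ has loss at most $4\pi^2/100<0.4$.

*Part 3.* A Hamming ball of radius $B/4$ contains at most a fraction $e^{-B/8}$ of $\{\pm1\}^B$. Greedy selection therefore gives a code with $\lceil e^{B/64}\rceil$ words at pairwise distance at least $B/4$. Let $Z$ be one half of a uniformly random codeword, and label the codewords by independent fair signs.

Take one judgment per attribute. By Hoeffding's inequality, a given wrong codeword is at least as close to $X$ as the true one with probability at most $e^{-B/32}$. Nearest-codeword decoding thus gives $\mathrm{opt}_{01}\le e^{-B/64}<0.05$ and $\mathrm{opt}<0.2$.

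If $m\le e^{B/64}/2$, the test codeword is absent from the training set with probability at least $1/2$. Averaged over labelings, the learner then has error at least $1/4$ and squared loss at least $1/2$. For either loss, some labeling gives expected excess at least $1/5$. ∎
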